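\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{Recovering the collision kernel and the doping profile of the semiconductor Boltzmann--Poisson system from its response to strong voltage pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the inverse problem for the Boltzmann--Poisson system with Maxwellian contacts, when only the applied voltage is controlled and only the terminal current is measured. In a slab, these data determine a bounded doping profile and a bounded continuous collision kernel $\sigma(x,v,w)$. One waveform of unbounded amplitude suffices. For Lipschitz kernels, voltages up to $A\e^{-2}$ and data error $\delta$, the kernel is recovered on bounded velocity sets with error $O(\delta^{1/10}+A^{-1/30})$, uniformly in the Knudsen number $\e$. In the model without space charge the power $\e^{-2}$ is sharp: with any smaller power, two fixed kernels can produce currents that agree to any prescribed order in $\e$. In smooth bounded convex domains of higher dimension, with Maxwellian initial data and the whole boundary acting as a contact, we prove H\"older stability with a constant polynomial in $1/\e$. Finally, we bound the error of a kernel inferred by an asymptotic-preserving neural network in the slab by a weighted loss, uniformly in $\e$.
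\end{abstract}

\section{Introduction}

Kinetic models describe a semiconductor device through two material coefficients. The doping profile $c$ creates the built-in electric field, and the collision kernel $\sigma$ describes the scattering of electrons. Neither is observed directly. The contacts emit electrons in thermal equilibrium, the experimenter chooses a voltage, and a current is recorded. The basic inverse problem is whether this response determines the coefficients.

For drift-diffusion models, the recovery of $c$ from the voltage-to-current map is a classical subject \cite{BELM}. For the Boltzmann--Poisson system, Cheng, Gamba and Ren \cite{CGR} reconstructed a few parameters of $c$ numerically from such data. Liu, Wang, Zhu and Zhu \cite{LWZZ} considered the collision kernel, see also \cite{LZZ}. With asymptotic-preserving neural networks (APNNs), they inferred a constant $\sigma$ from interior macroscopic data for Knudsen numbers as small as $10^{-8}$. Their theorems concern the forward problem. Their experiments raise two questions: do measurable data determine a general kernel, and can the recovery be stable \emph{uniformly} in the Knudsen number $\e$?

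The closest uniqueness theorems require control of the particle velocities. Choulli and Stefanov \cite{CS} recover a scattering kernel from the albedo operator, which resolves both the incoming and the outgoing particles in phase space. Lai, Li and Sun \cite{LLS} recover the doping profile in the stationary Vlasov--Poisson system from data of the same type. Hellmuth, Klingenberg, Li and Tang \cite{HKLT} measure only the density, but they measure it in the interior and prescribe initial data concentrated in position and velocity.

For the second question, the known results are negative. Inverse transport problems lose stability in the diffusive limit \cite{LLU,ZZ,DFRV}. For radiative transfer in dimension $d\ge2$, Bal \cite{Bal} has shown that H\"older constants must grow exponentially in $1/\e$, even if the full albedo operator is known. These results concern experiments that choose sources and detectors. In a semiconductor one also chooses a force, which acts on the particles after they have entered.

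In this work we use that force to answer both questions. A strong, short voltage pulse translates all electrons together, and the contacts absorb those that are pushed out. A few pulses therefore act as a gate at any chosen interior position. Four gates placed along a broken line transmit, to leading order, only electrons that scatter once, at a chosen point and between two chosen velocities. We obtain the following results.

\begin{itemize}
\item In the slab model of \cite{LWZZ}, a Lipschitz kernel $\sigma(x,v,w)$ is approximated by an explicit time average of the current. On bounded velocity sets the recovery is H\"older stable uniformly in $\e$, with voltages of order $\e^{-2}$ at each fixed resolution. The doping and the initial state need not be known (Theorems \ref{T1} and \ref{T2}).
\item In the slab, one waveform of unbounded amplitude determines every bounded doping profile and every bounded continuous kernel (Theorem \ref{T2}).
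\item In the slab without space charge, voltages bounded by $\e^{-2+\kappa}$, $\kappa>0$, admit no stability estimate with polynomial loss in $\e$ (Theorem \ref{T3}).
\item In smooth bounded convex domains with $d\ge2$, for Maxwellian initial data and a contact covering the boundary, the Lipschitz kernel (at bounded velocities) and the field of the doping are recovered with a H\"older constant polynomial in $1/\e$ (Theorem \ref{T4}).
\item In the slab, a weighted APNN loss controls the error of the inferred kernel uniformly in $\e$ (Theorem \ref{T5}).
\end{itemize}

To our knowledge these are the first identifiability theorems for the voltage-to-current map of the Boltzmann--Poisson system. They are statements about the model, since the voltages are far larger than a real device would tolerate. The isolation of single scattering goes back to \cite{CS}, and its use at short times appears in \cite{HKLT}. Selecting velocities by timed gates is the principle of mechanical beam choppers. The new step is to build such gates inside the device from the voltage alone.

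The paper proceeds as follows. Section \ref{S2} introduces the models and the data. Section \ref{S3} constructs the test voltages. Section \ref{S4} states and proves the results, and Section \ref{S5} lists what remains open. Existence of solutions is proved in the Appendix.

\section{The models and the voltage-to-current map}\label{S2}

\noindent\textbf{The semiconductor Boltzmann equation.}
Let $\D=(0,1)$ if $d=1$, and let $\D\subset\mathbb R^d$ be smooth, bounded and convex if $d\ge2$. For $0<\e\le1$ we consider
\begin{equation}\label{B}
\e\partial_tf+v\cdot\nabla_xf+\nabla_x\phi\cdot\nabla_vf=\frac1\e\mathcal Q(f),
\qquad f|_{\gamma_-}=M,\qquad f|_{t=0}=f_{\rm IC}.
\end{equation}
Here $\gamma_-$ is the incoming boundary, $M(v)=\pi^{-d/2}e^{-|v|^2}$, and
\[
\mathcal Q(f)=\int\sigma(x,v,w)\big(M(v)f(w)-M(w)f(v)\big)\,dw .
\]
We write $\rho=\langle f\rangle=\int f\,dv$ and $\nabla_x\phi=V(t)+E(t,x)$, where $V$ is the applied voltage and $E$ the internal field.

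Fix $K\ge2$. Throughout, $\sigma$ is continuous and symmetric in $(v,w)$, and
\[
0\le\sigma\le K,\qquad 0\le f_{\rm IC}\le KM .
\]
We call $\sigma$ \emph{Lipschitz} if its Lipschitz constant is at most $K$. In the \emph{prescribed-potential model}, $d=1$ and $E$ is any continuous field, Lipschitz in $x$ with an arbitrary constant, such that $\e|E|\le K$.

\medskip\noindent\textbf{The Boltzmann--Poisson system.}
Here $\phi$ solves
\begin{equation}\label{P}
\beta\Delta\phi=\rho-c\ \text{ in }\D,\qquad \phi=V(t)\cdot x\ \text{ on }\partial\D,
\end{equation}
with $\beta>0$ and $|c|\le K$. In the slab this means $\phi(t,0)=0$ and $\phi(t,1)=V(t)$. We have $E=E_c+E_\rho$, where $E_c=-\beta^{-1}\nabla\Delta^{-1}c$ and $E_\rho=\beta^{-1}\nabla\Delta^{-1}\rho$ with zero Dirichlet conditions. Note that $E_c$ determines $c$.

Fields of bounded densities are log-Lipschitz, and Lipschitz if $d=1$. The bound $|\nabla_xG(x,y)|\le C|x-y|^{1-d}$ for the Green function gives
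\begin{equation}\label{G}
\|E_\rho\|_\infty\le C\|\rho\|_1^{1/d}\|\rho\|_\infty^{1-1/d}.
\end{equation}
In the slab $\|\rho(t)\|_1\le K+t/\e$. Thus both slab models satisfy, for every voltage,
\begin{equation}\label{F}
\e\|E\|_{L^\infty((0,T)\times\D)}\le C .
\end{equation}

A \emph{solution} is a mild solution whose density is bounded on compact time intervals. Solutions exist for all the voltages used below, by the Appendix. Every statement holds for every solution, so forward uniqueness is not needed.

\medskip\noindent\textbf{The data.}
The total current density $\mathbf i=\e^{-1}\langle vf\rangle+\beta\partial_t\nabla\phi$ is divergence free. Hence the terminal current is
\[
I(t):=\int_{\partial\D}x\,(\mathbf i\cdot n_x)=\frac1\e J(t)+\beta|\D|V'(t),
\qquad J(t):=\int_\D\langle vf\rangle\,dx .
\]
In the slab, $I$ is the current in the external circuit. Since $\e$ and $\beta$ are known, measuring $I$ is the same as measuring $J$. We use $J$ as the datum in both models.

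We fix an observation time $T>0$ and a velocity range $R\ge1$. Unless stated otherwise, constants, including those in $O(\cdot)$ and $\gtrsim$, depend only on $K,R,T,\beta,\D$. The resolution $\eta$ is smaller than a constant $\eta_0$ with the same dependence.

\section{The gating approach}\label{S3}

\subsection{Electron paths}

In the proofs we use the kinetic time $s=t/\e$. Once a solution and its field are given, \eqref{B} is linear in $f$. Its Duhamel series in the number of collisions says that $f(s)$ is the density of the living electrons in the following measure on paths.

Electrons are born at $s=0$ with intensity $f_{\rm IC}\,dx\,dv$, and on $\gamma_-$ with intensity $|v\cdot n_x|M(v)\,dS\,dv\,ds$. They move by $\ddot X=V+E(s,X)$. They jump from velocity $w$ to $dv$ at rate $\e^{-1}\sigma(X,v,w)M(v)\,dv$, so the total rate is at most $K/\e$. They are removed on reaching $\partial\D$. We call the measure of a set of paths its \emph{mass}. By Fubini's theorem,
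\begin{equation}\label{charge}
\int_{s_0}^{s_1}J\,ds=\int\big(\text{displacement while alive in }[s_0,s_1]\big)\,d(\text{mass}).
\end{equation}
Each displacement is at most $\operatorname{diam}\D$, however fast the electron is.

Put $U(s)=\int_0^sV\,ds'$ and $M_\iota(v)=\sup_{|z|\le\iota}M(v+z)$. Let $f^0$ be the collision-free part of $f$, with density $\rho^0$. If $\int\|E\|_\infty ds\le\iota$, Duhamel's formula gives
\begin{equation}\label{Duh}
\begin{aligned}
f^0(s,x,v)&\le K\sup_{r\le s}M_\iota\big(v-U(s)+U(r)\big),\\
\|\rho(s)\|_\infty&\le\|\rho^0(s)\|_\infty+\frac K\e\|M_\iota\|_1\int_0^s\|\rho(r)\|_\infty\,dr .
\end{aligned}
\end{equation}

\subsection{The pulse framework}

\noindent\textbf{Pulses.}
Fix a smooth nondecreasing $\zeta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, such that $\zeta''$ changes sign once. On an interval $[s_0,s_0+\tau]$, a \emph{shift by $a$} and a \emph{kick by $u$} are the voltages
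\[
V=\frac a{\tau^2}\,\zeta''\Big(\frac{s-s_0}\tau\Big)
\qquad\text{and}\qquad
V=\frac u\tau\,\zeta'\Big(\frac{s-s_0}\tau\Big).
\]
A shift adds $a\zeta$ to all positions and has no net effect on velocities. A kick adds $u$ to all velocities. A \emph{burst} is a bounded number of consecutive pulses. Between bursts, $V=0$.

\medskip\noindent\textbf{Gates and flushes.}
Let $d=1$ and $0<a<b<1$. The \emph{gate} $(a,b)$ consists of shifts by $-a$, $1+a-b$ and $b-1$. The accumulated shift $y(s)$ runs from $0$ to $-a$, then to $1-b$, then back to $0$. Thus $x+y(s)$ stays in $(0,1)$ exactly when $a<x<b$. A \emph{flush} consists of shifts by $3$ and $-3$.

\medskip\noindent\textbf{Cycles.}
Let $x_0\in[\eta,1/2]$ and
\[
0<h\le\eta^2,\qquad \ell=\e h,\qquad \tau=\ell h^2 .
\]
Points $x_0>1/2$ are treated by the reflection $(x,v,V)\mapsto(1-x,-v,-V)$. In both cycles below, the $k$-th burst ends at time $k\ell$.

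The \emph{kernel cycle} has length $4\ell$. It depends on $v_0,w_0\in[-R,R]$ with $|v_0-w_0|\ge40\eta$. Set
\[
a_1=\tfrac12,\quad a_2=a_1+w_0,\quad a_3=a_2+\tfrac12(w_0+v_0),\quad a_4=a_3+v_0,
\]
and $G_k=x_0+\ell(a_k-\eta,a_k+\eta)$. The first burst is a shift by $x_0$, a kick by $u=w_0-1$, and the gate $G_1$. The second and third bursts are the gates $G_2$ and $G_3$. The fourth is the gate $G_4$ followed by a flush.

The \emph{doping cycle} has length $3\ell$. Its first two bursts are those above with $w_0=1$. Its third burst is the gate $G_3=x_0+\ell(\frac52,\frac52+4\eta)$ followed by a flush.

The \emph{reading} of a cycle is $q=\int_{\rm flush}J\,ds$.

\section{Analysis results}\label{S4}

\subsection{Preliminaries}

Until Section \ref{S45} we work in the slab. Let $m$ and $m'$ be the mass in the device at the beginning and at the end of a cycle. Call an electron \emph{regular} if the following hold in this cycle:
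\begin{itemize}
\item it is born at a contact and collides at most once;
\item it is not born, and does not collide, during a burst;
\item its speed at birth, and just after a collision, is at most $h^{-1/4}$.
\end{itemize}
Let $N$ be the mass of the regular electrons that are alive when the flush begins.

By \eqref{F}, the internal field changes a velocity by $O(h)$ and a position by $O(\ell h)$ during a cycle. A regular electron that enters a burst at $x$ follows $x+y(s)$ up to $O(\tau h^{-1/4})=O(\ell h)$. So each gate acts on it as the ideal gate, with its endpoints moved by $O(\ell h)$. We write $x_0+\ell Z_k$ for its position at the beginning of the gate $G_k$.

\begin{lemma}\label{L1}
For either cycle, the electrons counted by $N$ are born at $x=0$ before the first burst, and
\begin{gather}
q=\big(1-x_0+O(\ell)\big)N+O(m+\ell h^2),\label{qN}\\
m'\le C(h^3m+\ell h^2),\qquad \int_{\rm cycle}|J|\,ds\le C(m+\ell).\label{reset}
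\end{gather}
\end{lemma}

\begin{proof}
The mass born in the cycle is $O(\ell)$. Of this, $O(\tau)$ is born in a burst, $O(\ell\tau/\e)$ collides in a burst, and $O(\ell h^2)$ collides twice. By Gaussian decay, $O(\ell h^2)$ violates the speed bound. Hence the irregular electrons have mass $O(m+\ell h^2)$. By \eqref{charge}, this also bounds their contribution to $q$.

A regular electron that has passed the last gate is at $x_0+O(\ell)$, and the flush removes it at $x=1$. This proves \eqref{qN}. Gates have no net shift, so a regular electron born after the first burst stays, between bursts, within $C\ell h^{-1/4}\le C\eta^{3/2}$ of its contact. It cannot pass the last gate. A regular electron born earlier at $x=1$ is removed by the shift $x_0\ge\eta$.

Suppose an electron lives through a whole flush without colliding. The second difference of its position with step $\tau$ is then $-6+O(\tau^2/\e)$, whatever its velocity. This is impossible in $(0,1)$. Hence $m'\le C\tau+C(\tau/\e)(m+\ell)$, which is the first bound in \eqref{reset}.

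Between two collisions, $X$ differs by $O(\ell h)$ in total variation from a function $Y$ with $\ddot Y=V$ and values in $[-1,2]$. In a cycle $V$ changes sign a bounded number of times, so $Y$ has a bounded number of intervals of monotonicity. Each flight therefore has length at most $C$. The mean number of flights is at most $1+4Kh$, and the last bound follows.
\end{proof}

\subsection{Reconstruction of the collision kernel}

Let $\omega$ be the modulus of continuity of $\sigma$ on $[0,1]\times[-R-1,R+1]^2$. Let $\mathcal B_\varrho\subset\mathbb R^4$ be the cube with centre $(a_1,\dots,a_4)$ and half-side $\varrho$. With $w=Z_2-Z_1$ and $v=Z_4-Z_3$, define
\begin{equation}\label{mu}
\mu=(1-x_0)\int_{\mathcal B_\eta}\frac{M(w-u)M(v)}{|w-v|}\,dZ\gtrsim\eta^4 .
\end{equation}
This number does not depend on the device.

\begin{lemma}\label{L2}
In either slab model, a kernel cycle with $h\le\eta^5$ satisfies
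\[
\Big|\frac q{\ell h\mu}-\sigma(x_0,v_0,w_0)\Big|\le C\Big(\eta+\omega(C\eta)+\frac m{\ell h\eta^4}\Big).
\]
\end{lemma}

\begin{proof}
Consider an electron counted by $N$. Its increments $Z_{k+1}-Z_k$ are within $3\eta$ of $w_0$, $(w_0+v_0)/2$ and $v_0$, respectively. Consecutive increments thus differ by at least $14\eta$. Without a collision they would differ by $O(h)$. So there is a collision between $G_1$ and $G_3$, and one between $G_2$ and $G_4$. As the electron collides only once, it does so between $G_2$ and $G_3$.

Let it be born at time $b\ell$ with velocity $p$, and let it jump to velocity $v$ at time $r\ell$. Put $z=p(1-b)$ and $w=p+u$. Up to $O(h)$, the vector $(Z_1,\dots,Z_4)$ equals
\[
\mathcal Z(z,w,r,v)=\big(z,\ z+w,\ z+(r-1)w+(3-r)v,\ z+(r-1)w+(4-r)v\big).
\]
The birth intensity is $pM(p)\,dp\,\ell\,db=\ell M(w-u)\,dz\,dw$. The probability of no further collision is $e^{-O(h)}$. So the mass element of these paths is
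\begin{equation}\label{el}
\ell h\,e^{-O(h)}\,\sigma\big(x_0+O(\ell),v,w+O(h)\big)M(w-u)M(v)\,dz\,dw\,dr\,dv .
\end{equation}

The map $\mathcal Z$ has Jacobian $w-v$. On $\mathcal B_{2\eta}$ its inverse is
\[
z=Z_1,\quad w=Z_2-Z_1,\quad v=Z_4-Z_3,\quad r=\frac52+\frac{Z_3-Z_2-(v+w)/2}{w-v}.
\]
There $|w-w_0|\le4\eta$, $|v-v_0|\le4\eta$ and $|r-\frac52|\le\frac14$. Also $p=1+O(\eta)$ and $b=\frac12+O(\eta)$. Such parameters describe regular electrons that can be removed only by a gate or by the flush. The parameters counted by $N$ therefore form a set between $\mathcal Z^{-1}(\mathcal B_{\eta-Ch})$ and $\mathcal Z^{-1}(\mathcal B_{\eta+Ch})$.

The integrand in \eqref{mu} varies by a bounded factor on $\mathcal B_{2\eta}$. Integrating \eqref{el} gives
\[
(1-x_0)N=\ell h\mu\Big(\sigma(x_0,v_0,w_0)+O\big(\omega(C\eta)+h/\eta\big)\Big).
\]
We conclude by \eqref{qN}, since $h/\mu\le C\eta$.
\end{proof}

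One cycle carries a charge of order $\e$. The time $T$ allows a number of cycles of order $\e^{-2}$, and repeating the cycle gives a bound independent of $\e$.

\begin{theorem}\label{T1}
Let $x_0\in[\eta,1-\eta]$ and $v_0,w_0\in[-R,R]$ with $|v_0-w_0|\ge40\eta$. There are an explicit smooth periodic voltage $V$, a set $\mathcal S\subset[T/2,T]$ and a number $\Gamma\gtrsim\eta^9$, all independent of the device, such that $\|V\|_\infty\le C\e^{-2}\eta^{-30}$ and the following holds. In either slab model, for every Lipschitz kernel,
\begin{equation}\label{rec}
\Big|\sigma(x_0,v_0,w_0)-\frac1\Gamma\int_{\mathcal S}J(t)\,dt\Big|\le C\eta,
\qquad \int_0^T|J(t)|\,dt\le C .
\end{equation}
\end{theorem}

The second bound shows that the uniformity in $\e$ does not come from amplifying $J$.

\begin{proof}
Let $n=\lceil T/(8\e^2\eta^5)\rceil$ and $h=T/(8n\e^2)\in[\eta^5/2,\eta^5]$. Then $2n$ kernel cycles fill the kinetic time interval $[0,T/\e]$, and $\|V\|_\infty\le C\tau^{-2}=C\e^{-2}h^{-6}$.

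By \eqref{reset}, the mass after $j$ cycles satisfies $m_j\le2^{-j}K+C\ell h^2$. Summing the second bound in \eqref{reset} gives $\int_0^T|J|\,dt\le C\e(1+n\ell)\le C$. Since $2^{-n}\le Cn^{-3}\le C\ell h^2$, we have $m_j\le C\ell h^2$ for $j\ge n$.

Let $\mathcal S$ be the union of the last $n$ flushes, in the variable $t$. Lemma \ref{L2} gives
\[
\int_{\mathcal S}J\,dt=\e n\ell h\mu\big(\sigma(x_0,v_0,w_0)+O(\eta)\big).
\]
We take $\Gamma=\e n\ell h\mu=Th\mu/8$.
\end{proof}

\subsection{Uniqueness and uniform stability}

We next measure the field of the doping. Set
\[
\nu=\int_{\{|\xi_1|,|\xi_2|<\eta,\ 2\xi_2>\xi_1\}}M(1+\xi_2-\xi_1)\,d\xi .
\]

\begin{lemma}\label{L3}
For the Boltzmann--Poisson system, a doping cycle with $m\le\ell$ satisfies
\[
\Big|\frac1{M(1)\eta h}\Big(\frac q{\ell(1-x_0)}-\nu\Big)-\e E_c(x_0)\Big|\le C\Big(\eta+\frac m{\ell h\eta}\Big).
\]
\end{lemma}

\begin{proof}
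The mass stays $O(\ell)$, so $E=E_c+O(\ell)$ by \eqref{G}. Put $\alpha=\ell E_c(x_0)$.

Consider first the collision-free electrons counted by $N$. Let $\ell z$ and $w$ be the position and velocity just before the first burst. The first two gates force $(z,w)=(\frac12,1)+O(\eta)$. The backward characteristic from such a point reaches $x=0$ near time $\ell/2$, with velocity $w+O(h)$. So the mass element is $\ell\big(M(w)+O(h)\big)dz\,dw$.

Between the later bursts these electrons see the field $E_c(x_0)+O(\ell)$. Their speeds there are bounded, and $\tau/\ell=h^2$. Hence the gates act, with errors $O(h^2)$, on the positions
\[
Z_1=z,\qquad Z_2=z+w+\alpha/2,\qquad Z_3=z+2w+2\alpha .
\]
With $\xi_1=Z_1-\frac12$ and $\xi_2=Z_2-\frac32$, the conditions for passing are, up to $O(h^2)$,
\[
|\xi_1|<\eta,\qquad|\xi_2|<\eta,\qquad 2\xi_2-\xi_1>-\alpha .
\]
The upper edge of $G_3$ is not reached. The strip of this square between $2\xi_2-\xi_1=-\alpha$ and $2\xi_2-\xi_1=0$ has signed area $\eta\alpha$. So these electrons have mass $\ell\big(\nu+M(1)\eta\alpha+O(\eta^2h)\big)$.

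Now consider those with one collision, with $(b,p,r,v)$ as in Lemma \ref{L2} and $r\in(0,3)$. Their mass element is at most $K\ell h\,pM(p)M(v)\,db\,dp\,dr\,dv$. Up to $O(h)$,
\[
Z_1=p\big(\min(r,1)-b\big)+v(1-r)_+,\qquad Z_2-Z_1=\vartheta p+(1-\vartheta)v,
\]
where $\vartheta\in[0,1]$ depends only on $r$. Both quantities lie in intervals of length $O(\eta)$. Integration of $p\,db$ gives one factor $C\eta$. Integration in $(p,v)$ gives another, since $\max(\vartheta,1-\vartheta)\ge\frac12$. These electrons thus have mass $O(\ell h\eta^2)$. The lemma follows from \eqref{qN} and $h\le\eta^2$.
\end{proof}

\begin{theorem}\label{T2}
Consider two Boltzmann--Poisson devices $(\sigma_i,c_i)$ in the slab, with possibly different initial data and with currents $J_i$.

\emph{(i)} Let the kernels be Lipschitz. For $A\ge1$, let $\delta$ be the supremum of $\|J_1-J_2\|_{L^1(0,T)}$ over smooth voltages with $\|V\|_\infty\le A\e^{-2}$. Then, with $C$ independent of $\e$,
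\[
\|\sigma_1-\sigma_2\|_{L^\infty(\D\times[-R,R]^2)}+\e\|E_{c_1}-E_{c_2}\|_\infty\le C\big(\delta^{1/10}+A^{-1/30}\big).
\]
The bound on $\sigma_1-\sigma_2$ also holds in the prescribed-potential model.

\emph{(ii)} There is an unbounded voltage $V\in C^\infty([0,T))$, depending only on $\e$ and $T$, for which $J_1=J_2$ on $[0,T)$ implies $\sigma_1=\sigma_2$ and $c_1=c_2$. Here the kernels need not be Lipschitz.
\end{theorem}

\begin{proof}
(i) Suppose $A\ge C_1\eta^{-30}$ with $C_1$ large. Theorem \ref{T1} bounds $|\sigma_1-\sigma_2|$ by $C(\eta+\eta^{-9}\delta)$ at every point it covers. Every other point of $\D\times[-R,R]^2$ is within $C\eta$ of such a point.

Next repeat the doping cycle periodically as in the proof of Theorem \ref{T1}, with $h\in[\eta^2/2,\eta^2]$. Again $m\le C\ell h^2$ on the second half of the interval. Averaging Lemma \ref{L3} over these cycles, and using that $E_{c_i}$ is Lipschitz, we get $\e\|E_{c_1}-E_{c_2}\|_\infty\le C(\eta+\eta^{-3}\delta)$.

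Choose $\eta=\max\{\delta^{1/10},(C_1/A)^{1/30}\}$. If this exceeds $\eta_0$, the estimate is trivial.

(ii) List a countable dense set of triples $(x_0,v_0,w_0)$ with $0<x_0<1$ and $v_0\ne w_0$, repeating each infinitely often. The $j$-th block of $V$ consists of two consecutive kernel cycles with $h=\eta_j^5$ and two consecutive doping cycles with $h=\eta_j^2$, for the $j$-th triple. Choose $\eta_j\to0$ so fast that the blocks fit into disjoint intervals accumulating only at $T$.

Fix a triple. For large $j$, the lemmas apply to its blocks. The mass is always at most $C/\e$, so by \eqref{reset} the second cycle of each pair starts with $m\le C_\e h^3$. The errors in Lemmas \ref{L2} and \ref{L3} then tend to zero. Hence $J$ determines $\sigma$ and $E_c$ on dense sets, and both are continuous.
\end{proof}

\subsection{Sharpness of the voltage scale}

\begin{theorem}\label{T3}
Consider \eqref{B} in the slab with $\phi=V(t)x$ and $f_{\rm IC}=M$. Let $J$ be the current for $\sigma\equiv1$. For all $\kappa\in(0,1]$ and $k\in\mathbb N$ there is a smooth Lipschitz kernel $\sigma_*\ge\frac12$, independent of $\e$ and not identically $1$ on $\D\times[-1,1]^2$, whose current satisfies
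\[
\sup_{t\le T}|J_*(t)-J(t)|\le C_{\kappa,k}\,\e^k
\]
for all $\e\in(0,1]$ and all smooth $V$ with $\|V\|_\infty\le\e^{-2+\kappa}$.
\end{theorem}

For these voltages, then, the kernel error is not bounded by any fixed modulus of continuity of $\e^{-p}\delta$, whatever $p$ is.

\begin{proof}
Take an integer $L\ge6(k+6)/\kappa$. Choose small nonzero $\chi\in C_c^\infty(\frac13,\frac23)$ and $g\in C_c^\infty(-1,1)$ with $\int v^jgM\,dv=0$ for $0\le j<L$. Set $\sigma_*=1+\chi(x)g(v)g(w)$.

The difference $f_*-f$ solves the equation for $\sigma\equiv1$ with zero data and source $\e^{-1}\chi gM\langle gf_*\rangle$. The mass of $f_*$ and the kinetic time are both $O(1/\e)$. Therefore
\begin{equation}\label{dual}
|J_*-J|\le C\e^{-3}\sup\Big|\int gMH\,dv\Big|,\qquad
H(v)=\mathbb E\big[\dot X(s)\mathbf 1_{\{X\in\D\text{ on }[s_0,s]\}}\big].
\end{equation}
Here $X$ is the electron path on the whole line for $\sigma\equiv1$, started from $(x_0,v)$ at time $s_0$. The supremum is over $s_0\le s\le T/\e$ and $x_0\in(\frac13,\frac23)$.

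The collision times are $s_0+\e\vartheta_i$, where $(\vartheta_i)$ is a Poisson process of rate one. The new velocities $v_i$ are independent with law $M$. For $|v|\le1$ we have $\mathbb E|\dot X(s)|^2\le C\e^{-6}$. So events whose probability is smaller than every power of $\e$ are negligible.

Let $\Theta=\e^{-\kappa/3}$ and $s_1=s_0+\e\Theta$, and let $n$ be the number of collisions before $s_1$. Outside a negligible event, $|v_i|\le\e^{-1/3}$ for $i\le n$. Then $|X-x_0|\le\e^{\kappa/3}+\e^{1/3}$ on $[s_0,s_1]$. For small $\e$, we may thus impose $X\in\D$ only on $[s_1,s]$ in the definition of $H$. If $s\le s_1$, the resulting function is affine in $v$, and its integral against $gM$ vanishes.

Let $s>s_1$. Outside a negligible event that depends only on the collision times, $\vartheta_1\le\Theta/4$, $\vartheta_n\ge3\Theta/4$ and $n\le2\Theta$. By the Cauchy--Schwarz inequality,
\[
\Sigma^2:=\sum_{i=1}^{n-1}(\vartheta_{i+1}-\vartheta_i)^2\ge\Theta/8 .
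\]
Condition on all collision times and on $v_n,v_{n+1},\dots$. On $[s_1,s]$ the path is then a fixed path translated by
\[
\e\Big(\vartheta_1v+\sum_{i=1}^{n-1}(\vartheta_{i+1}-\vartheta_i)v_i\Big).
\]
The sum is Gaussian with variance $\Sigma^2/2$. So the conditional expectation has $L$-th derivative in $v$ bounded by $C_L|\dot X(s)|(\vartheta_1/\Sigma)^L$. Taylor's formula and the vanishing moments give
\[
\Big|\int gMH\,dv\Big|\le C_{\kappa,k}\,\e^{-3}\Theta^{-L/2}.
\]
By \eqref{dual}, $|J_*-J|\le C_{\kappa,k}\e^{\kappa L/6-6}\le C_{\kappa,k}\e^k$. For $\e$ bounded away from zero the claim follows directly from \eqref{dual}.
\end{proof}

\subsection{Higher dimensions}\label{S45}

Let $d\ge2$ and $f_{\rm IC}=M$. The mass no longer controls the field, and we use each experiment only once. Let $\operatorname{dist}(x_0,\partial\D)\ge\eta$ and
\[
h=\eta^{6d+4},\qquad \ell=\e h,\qquad \tau=\ell^{4d}.
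\]

Let $p_1,\dots,p_{2d}\in\partial\D$ maximize the functions $\pm x_j$ on $\overline\D$. Given $x_*=x_0+O(\ell)$ and $\varrho\le\ell$, put $\lambda=\varrho/\operatorname{diam}\D$ and $y_i=(1-\lambda)(p_i-x_*)$. The \emph{gate with centre $x_*$ and radius $\varrho$} consists of the shifts $y_1,-y_1,\dots,y_{2d},-y_{2d}$. Its window $W=\{x\in\D:\ x+y_i\in\D\text{ for all }i\}$ satisfies
\begin{equation}\label{W}
B(x_*,\eta\varrho/C)\subset W\subset x_*+[-\varrho,\varrho]^d .
\end{equation}
The first inclusion follows from convexity and $x_*+z+y_i=(1-\lambda)p_i+\lambda(x_*+z/\lambda)$. The second follows from the choice of the $p_i$.

Suppose an electron follows $x+y(s)$ within distance $\varsigma$ during the gate. By convexity it passes if $\overline B(x,\varsigma)\subset W$. It is removed if some $x+y_i$ is farther than $\varsigma$ from $\D$, and in particular if $|x-x_*|_\infty>\varrho+\varsigma$.

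An \emph{experiment} consists of three or four gates, starting at times $0,\ell,2\ell,\dots$. The last gate is followed at once by a shift by $\frac\eta2e_1$. The reading $q$ is the integral of $J\cdot e_1$ over this shift.

\begin{lemma}\label{L4}
The system \eqref{B}--\eqref{P} has a solution for the duration of an experiment. Every solution satisfies $\int\|E-E_c\|_\infty\,ds\le C\ell^{1+1/d}$.
\end{lemma}

\begin{proof}
Assume first that $\int\|E\|_\infty ds\le1$. The function $U$ vanishes outside bursts, is $O(1/\tau)$, and takes its values on a bounded number of lines. So the majorant of $f^0$ in \eqref{Duh} has integral $O(1/\tau)$. Its integral over a ball of radius $R'\ge1$ is $O(R')$.

Let $\Delta(s)$ be the time since the last burst ended, with $\Delta=0$ during bursts. When $\Delta>0$, collision-free electrons born after that burst have $f^0\le M_1(v)$. Older ones have stayed in $\D$ for a time $\Delta$ with $V=0$, so $|v|\le1+\operatorname{diam}\D/\Delta$. Hence $\|\rho^0(s)\|_\infty\le C/(\tau+\Delta(s))$. From \eqref{Duh}, Gronwall's lemma, \eqref{G} and H\"older's inequality,
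\[
\int\|\rho\|_\infty ds\le C\log\frac1\tau,\qquad
\int\|E_c+E_\rho\|_\infty ds\le C\ell^{1/d}\log\frac1\tau\le\frac12 .
\]
By continuity in the final time, the assumption holds for every solution. Lemma \ref{LA} with $\iota=1$ gives existence.

Call an electron \emph{stray} from the moment at which it is born on $\partial\D$, or collides, during a burst. Stray electrons have mass $O(\tau/\e)=O(\ell^{4d-1})$. By \eqref{G} and the bound on $\int\|\rho\|_\infty ds$, they contribute $O(\ell^3)$ to $\int\|E_\rho\|_\infty ds$.

For the other electrons \eqref{Duh} holds with $U(r)=0$, so their density is bounded by $C$. After the first gate their mass is $O(\ell)$. Indeed, initial electrons of speed at most $\ell^{-1/4}$ pass only if they start within $C\ell$ of $x_0$, and the contact adds $O(\ell)$. Their field is therefore $O(\ell^{1/d})$ after the first gate. During that gate, which lasts $O(\tau)$, it is $O(1)$.
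\end{proof}

\begin{theorem}\label{T4}
Let $d\ge2$ and $f_{\rm IC}=M$. There is an explicit family of smooth voltages, independent of the device and defined on intervals $[0,T_V]$ with $T_V\le\e^2$, with the following property. For two Boltzmann--Poisson devices with Lipschitz kernels, let $\delta$ be the supremum of $\|J_1-J_2\|_{L^1(0,T_V)}$ over the family. Then
\[
\|\sigma_1-\sigma_2\|_{L^\infty(\D\times B_R\times B_R)}+\|E_{c_1}-E_{c_2}\|_\infty\le C\big(\e^{-3d-1}\delta\big)^{\theta_d},
\]
where $\theta_d>0$ depends only on $d$. In particular the voltage-to-current map determines $\sigma$ and $c$.
\end{theorem}

\begin{proof}
Discard the stray electrons, and those whose speed at birth or after a collision exceeds $\ell^{-1/4}$. Their mass is $O(\ell^{3d+1})$. The others follow the gates within $\varsigma=C\tau\ell^{-1/4}$. Those born on $\partial\D$ stay within $C\ell^{3/4}$ of it between bursts, and fail the last gate. By \eqref{charge},
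\begin{equation}\label{qd}
q=\tfrac\eta2N+O(\ell^{3d+1}),
\end{equation}
where $N$ is now the mass of the remaining initial electrons that pass all gates. By Lemma \ref{L4}, the internal field changes velocities by $O(\ell)$.

\emph{The kernel.} Let $v_0,w_0\in B_R$ with $|v_0-w_0|_\infty\ge40\eta$. Use four gates of radius $\eta\ell$, with centres
\[
x_0,\qquad x_0+\ell w_0,\qquad x_0+\tfrac\ell2(3w_0+v_0),\qquad x_0+\tfrac{3\ell}2(w_0+v_0).
\]
Electrons with two or more collisions contribute $O(\ell^dh^2)$ to $N$. As in Lemma \ref{L2}, the others collide once, at a time $r\ell$ with $1<r<2$. Let $(x_0+\ell z,w)$ be the initial state and $v$ the new velocity. The gates force $v$ and $w$ to be bounded. The mass element is
\[
\ell^dh\big(\sigma(x_0,v,w)+O(h)\big)M(v)M(w)\,dz\,dw\,dr\,dv .
\]

Let $\mathcal G$ be the set of $(z,w,r,v)$ whose force-free broken line lies in the four windows at the times $0,\ell,2\ell,3\ell$. It does not depend on the device. The true positions differ from this line by $O(\ell^2)$. So passing is equivalent to membership of $\mathcal G$, unless the line is within $O(\ell^2)$ of a surface $\partial\D-y_i$ at a gate. For fixed $(w,r,v)$, the relevant $z$ of this kind have measure $O(\ell)$. Hence
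\[
N=\ell^dh\Big(\int_{\mathcal G}\sigma(x_0,v,w)M(v)M(w)\,dz\,dw\,dr\,dv+O(h)\Big).
\]
By \eqref{W}, $(v,w)=(v_0,w_0)+O(\eta)$ on $\mathcal G$. Also $\mathcal G$ contains a ball of radius $\eta^2/C$ about $(0,w_0,\frac32,v_0)$ in $\mathbb R^{3d+1}$. So, for a large constant $C_0$,
\begin{equation}\label{alt1}
|\sigma_1-\sigma_2|(x_0,v_0,w_0)\ge C_0\eta\quad\Longrightarrow\quad|N_1-N_2|\gtrsim\ell^dh\,\eta^{6d+3}.
\end{equation}

\emph{The doping.} The family also contains, for every $\alpha\in\mathbb R^d$ within the a priori bound on $|E_c|$, the experiment with three gates of radius $\eta\ell^2$ and centres $x_0+k^2\ell^2\alpha/2$, $k=0,1,2$. Take $\alpha=E_{c_1}(x_0)$ and suppose $|E_{c_2}(x_0)-\alpha|\ge C_0\eta$.

A collision-free electron that passes the first two gates starts from $(x,w)$ with $x=x_0+O(\ell^2)$ and $w=O(\ell)$. For such initial states, Lemma \ref{L4} gives in device $i$
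\[
X(k\ell)=x+k\ell w+\tfrac12k^2\ell^2E_{c_i}(x_0)+O(\ell^{2+1/d}),
\]
and $\ell^{1/d}\le\eta^6$. In device 1, by \eqref{W}, all collision-free electrons with $|x-x_0|+\ell|w|\le\eta^2\ell^2/C$ pass. Thus $N_1\gtrsim\eta^{4d}\ell^{3d}$. In device 2 none passes, because passing requires $X(0)-2X(\ell)+X(2\ell)=\ell^2\alpha+O(\eta\ell^2)$.

Paths with $n\ge1$ collisions, at times $r_j\ell$, have mass element at most $(Kh)^nM(w)\,dx\,dw\prod_jM(v_j)\,dv_j\,dr_j$. Passing the first two gates forces $x=x_0+O(\ell^2)$. It also forces a convex combination of $w,v_1,\dots,v_n$, with coefficients depending only on the times, to be $O(\ell)$. One coefficient is at least $1/(n+1)$. So
\[
N_2\le C\ell^{2d}\sum_{n\ge1}\frac{(2Kh)^n}{n!}\big((n+1)\ell\big)^d\le Ch\ell^{3d}.
\]
Consequently
\begin{equation}\label{alt2}
|E_{c_1}-E_{c_2}|(x_0)\ge C_0\eta\quad\Longrightarrow\quad N_1-N_2\gtrsim\eta^{4d}\ell^{3d}.
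\end{equation}

By \eqref{qd}, the hypothesis of either \eqref{alt1} or \eqref{alt2} implies $\delta\ge\e|q_1-q_2|\gtrsim\e^{3d+1}\eta^P$, where $P=3d(6d+4)+4d+1$. So both hypotheses fail whenever $C(\e^{-3d-1}\delta)^{1/P}<\eta\le\eta_0$. The kernels are Lipschitz and the fields are $\frac12$-H\"older, so the left side in the theorem is then at most $C\eta^{1/2}$. If there is no such $\eta$, the estimate is trivial. This proves it with $\theta_d=1/(2P)$.
\end{proof}

\subsection{Error of the kernel inferred by an APNN}

We return to the slab and fix $V$ and $\mathcal S$ from Theorem \ref{T1}. Following \cite{LWZZ}, take a trial function $f_\theta=\rho_\theta M+\e g_\theta$ with $\langle g_\theta\rangle=0$ and current $J_\theta$. We assume that $\rho_\theta$ and $g_\theta$ are $C^1$, and that $g_\theta$ and its first derivatives are bounded by some multiple of $(1+|v|)M$. Let $\sigma_\theta$ be a Lipschitz kernel as in Section \ref{S2}, with operator $\mathcal Q_\theta$. Let $\phi_\theta\in C^2$ satisfy $\e|\partial_x\phi_\theta-V|\le K$.

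With $\Pi f=\langle f\rangle M$, the micro-macro residuals of \cite{LWZZ} are
\begin{align*}
d^{(1)}&=\partial_t\rho_\theta+\partial_x\langle vg_\theta\rangle,\\
d^{(2)}&=\e^2\partial_tg_\theta+\e(\mathrm{Id}-\Pi)(v\partial_xg_\theta+\partial_x\phi_\theta\,\partial_vg_\theta)+(\partial_x\rho_\theta-2\rho_\theta\partial_x\phi_\theta)vM-\mathcal Q_\theta(g_\theta).
\end{align*}
Let $\|\cdot\|_*$ denote the $L^2$ norm with weight $1/M$. Define the loss
\[
\mathcal R=\|d^{(1)}\|_{L^2}^2+\|d^{(2)}\|_*^2+\|(f_\theta-M)|_{\gamma_-}\|_*^2+\|f_\theta(0)-f_{\rm IC}\|_*^2+\Big|\int_{\mathcal S}(J_\theta-J)\,dt\Big|^2 .
\]

\begin{theorem}\label{T5}
Let $J$ come from either slab model with a Lipschitz kernel $\sigma$. Then, with $C$ independent of $\e$ and of the trial functions,
\[
|\sigma_\theta-\sigma|(x_0,v_0,w_0)\le C\big(\eta+\eta^{-9}\mathcal R^{1/2}\big).
\]
\end{theorem}

\begin{proof}
Let $\tilde f$ solve \eqref{B} with $\phi_\theta$ and $\sigma_\theta$, and let $\tilde J$ be its current. Inserting $f_\theta$ into the same equation leaves the residual $\e d^{(1)}M+d^{(2)}$. By Duhamel's formula, $f_\theta-\tilde f$ is the density of electrons born with signed intensities given by the interior, boundary and initial residuals. In kinetic time their total variation is at most $C\e^{-1}\mathcal R^{1/2}$.

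By the proof of Lemma \ref{L1}, an electron survives a complete flush with probability at most $2K\tau/\e\le\frac12$, whatever its state. So it meets at most three flushes on average. By \eqref{charge} and $dt=\e\,ds$,
\[
\Big|\int_{\mathcal S}(J_\theta-\tilde J)\,dt\Big|\le C\mathcal R^{1/2}.
\]
Now apply \eqref{rec} to both $J$ and $\tilde J$.
\end{proof}

\section{Conclusions and future work}\label{S5}

We have shown that strong voltage pulses turn the terminal current of a Boltzmann--Poisson device with Maxwellian contacts into a pointwise measurement of its collision kernel and built-in field. For Lipschitz kernels and bounded velocities, the stability is uniform in the Knudsen number for the kernel in a slab. In smooth convex domains, with Maxwellian initial data, the loss is polynomial.

Several questions remain open. The exponents $1/10$, $1/30$ and $\theta_d$ have not been optimized. Theorem \ref{T3} is proved only without the Poisson coupling. We do not know whether bounded voltages give uniqueness at fixed $\e$. Finally, the gates use unbounded velocities and an absorbing boundary, so bounded group velocities and insulating walls would need other constructions.

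\section*{Appendix: Existence of solutions}

\begin{lemma}\label{LA}
Let $V$ be smooth on a kinetic time interval $[0,S]$ and let $\iota>0$. Suppose that for every continuous field $E$, log-Lipschitz in $x$ and with $\int_0^S\|E\|_\infty ds\le\iota$, the solution of the linear equation \eqref{B} satisfies $\int_0^S\|E_c+E_\rho\|_\infty ds\le\iota$. Then \eqref{B}--\eqref{P} has a solution on $[0,S]$.
\end{lemma}

\begin{proof}
Extend fields outside $\D$ by the nearest-point projection. Their characteristics are unique and preserve Lebesgue measure. Applied to partial sums of the collision series, \eqref{Duh} bounds $\rho$ by a constant that depends on $E$ only through $\iota$. The same argument with the weight $|v|$ bounds $\langle|v|f\rangle$.

Hence $\Phi(E)=E_c+E_\rho$ has supremum norm and log-Lipschitz constant at most some $L_0$. Let $\mathcal K\subset C([0,S]\times\overline\D)$ be the closed convex set of fields with these two bounds and with $\int\|E\|_\infty ds\le\iota$. By the continuity equation, $\Phi(E)$ is uniformly Lipschitz in time with values in $L^2$. So $\Phi$ maps $\mathcal K$ into an equicontinuous subset of $\mathcal K$.

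It remains to prove that $\Phi$ is continuous. Characteristics of bounded velocity that touch $\partial\D$ tangentially during $[r,r+\varsigma]$ lie, at time $r$, in a set of measure $O(\varsigma^3)$. Indeed, their distance to $\partial\D$ is $O(\varsigma^2)$ and their normal velocity is $O(\varsigma)$. Summing over $O(1/\varsigma)$ intervals shows that tangential characteristics form a null set.

If $E_n\to E$ in $\mathcal K$, the flows converge locally uniformly, and the backward exit times therefore converge almost everywhere. Since the flows preserve measure, each term of the collision series converges in $L^1$. The series converges uniformly in $n$. Thus $\rho_n\to\rho$ in $L^1$, and $\Phi(E_n)\to\Phi(E)$ by equicontinuity. Schauder's theorem gives a fixed point.
\end{proof}

In the slab, the mass bound verifies the hypothesis for every smooth $V$, with $\iota$ large. For $V\in C^\infty([0,T))$, the same compactness and a diagonal argument give a solution on $[0,T)$. For $d\ge2$, the hypothesis was verified in the proof of Lemma \ref{L4}.

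\begin{thebibliography}{99}

\bibitem{Bal} G.~Bal, \emph{Instability estimates for kinetic inverse problems}, arXiv:2612.36137.

\bibitem{BELM} M.~Burger, H.~W.~Engl, A.~Leit\~ao and P.~A.~Markowich, \emph{On inverse problems for semiconductor equations}, Milan J. Math., 72 (2004), pp.~273--314.

\bibitem{CGR} Y.~Cheng, I.~M.~Gamba and K.~Ren, \emph{Recovering doping profiles in semiconductor devices with the Boltzmann--Poisson model}, J. Comput. Phys., 230 (2011), pp.~3391--3412.

\bibitem{CS} M.~Choulli and P.~Stefanov, \emph{Inverse scattering and inverse boundary value problems for the linear Boltzmann equation}, Comm. Partial Differential Equations, 21 (1996), pp.~763--785.

\bibitem{DFRV} E.~Dematt\`e, A.~Felisi, A.~R\"uland and J.~J.~L.~Vel\'azquez, \emph{Instability estimates for the recovery of absorption in the diffusive regime of radiative transfer}, arXiv:2605.20899.

\bibitem{HKLT} K.~Hellmuth, C.~Klingenberg, Q.~Li and M.~Tang, \emph{Kinetic chemotaxis tumbling kernel determined from macroscopic quantities}, arXiv:2206.01629.

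\bibitem{LLS} R.-Y.~Lai, Q.~Li and W.~Sun, \emph{Reconstruction of the doping profile in Vlasov--Poisson system}, Inverse Problems, 40 (2024).

\bibitem{LLU} R.-Y.~Lai, Q.~Li and G.~Uhlmann, \emph{Inverse problems for the stationary transport equation in the diffusion scaling}, arXiv:1808.02071.

\bibitem{LWZZ} L.~Liu, Y.~Wang, X.~Zhu and Z.~Zhu, \emph{Asymptotic-preserving neural networks for the semiconductor Boltzmann equation and its application on inverse problems}, arXiv:2407.16169.

\bibitem{LZZ} L.~Liu, X.~Zhu and Z.~Zhu, \emph{A bi-fidelity based asymptotic-preserving neural network for the semiconductor Boltzmann equation and its inverse problem}, J. Comput. Phys., 563 (2026), 115076.

\bibitem{ZZ} H.~Zhao and Y.~Zhong, \emph{Instability of an inverse problem for the stationary radiative transport near the diffusion limit}, SIAM J. Math. Anal., 51 (2019); arXiv:1809.01790.

\end{thebibliography}

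\end{document}
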